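\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\notci}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\eps}{\epsilon}

\title{Natural Causal Learning for Arbitrary Mechanisms\\ under Generic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faithfulness and its usual relaxations can fail when causal mechanisms cancel by design. We allow a positive, causally sufficient structural equation model to have arbitrary measurable mechanisms, and assume only that its noise distributions are generic. Ordered downward stability and a prefix form of upward stability then hold automatically. When the observed independencies are those of some DAG, so that no violation of faithfulness is visible in them, we determine exactly which causal orders are possible. A third property, posterior stability, gives more than conditional independence can. It identifies the Markov equivalence class under a condition on the observed distribution alone, and this condition holds on an open dense subset of every positive DAG model. For a class containing all triangle-free DAGs we obtain a necessary and sufficient condition. The resulting exponential time algorithm retains the true graph for every choice of mechanisms, which PC, Sparsest Permutation and Me-LoNS do not.
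\end{abstract}

\section{Introduction}\label{sec:intro}
Constraint-based causal learning recovers a causal graph, up to Markov equivalence, from the conditional independencies of an observational distribution \citep{sgs}. Some assumption must link the two. The standard one is faithfulness, and its standard defence is that almost all mechanisms satisfy it \citep{sgs,meek,boeken}. However, the mechanisms of regulated, evolved or engineered systems are often selected so that their effects cancel \citep{hoover,andersen}. Such a cancellation may hold whatever the noise is, and may leave a distribution that is faithful to the wrong graph. \citet{zs} call violations of the latter kind undetectable.

Weaker assumptions have been found for conservative PC \citep{ramsey}, the Sparsest Permutation (SP) algorithm \citep{ru}, natural structure learning algorithms \citep{ss}, and their localised version Me-LoNS \citep{lons}; see \citet{framework} for a comparison. Natural algorithms rest on the ordered stabilities of \citet{sadeghi}, and \citet{lons} ask how such properties can arise without faithfulness. All of these algorithms use only conditional independencies and return a single equivalence class on a faithful input. Hence all of them fail under an undetectable violation.

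A separate line of work characterises the independencies among functions of independent variables that hold for all distributions of those variables \citep{garrabrant,mayer}, and uses them to orient small examples. \citet{vollmer} formalise cancellations that hold for every value of the noise and construct a general family of them on three variables. \citet{mazaheri} deal with cancellations by using interventions. These works do not determine what observational data reveal about a general causal graph when its mechanisms are unrestricted.

We address that question by assuming genericity of the noise only. Our objectives are: 1.) To derive ordered stabilities instead of assuming them (Theorem~\ref{thm:sound}). 2.) To find exactly which conclusions of constraint-based learning survive undetectable violations (Theorem~\ref{thm:exact}). 3.) To recover the remaining conclusions from the distribution, and to say when this is possible (Theorems~\ref{thm:rigid} and~\ref{thm:iff}).

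Section~\ref{sec:bg} gives the background, Section~\ref{sec:tm} develops the theory and the algorithm, and Section~\ref{sec:comp} compares it with existing algorithms. Proofs are collected in the supplementary material.

\section{Background}\label{sec:bg}
\subsection{Graphs}
All graphs are directed acyclic graphs (DAGs) on $V=\{1,\dots,n\}$. We write $\pa(v)$ for the parents of $v$, $\an(C)$ for the ancestors of $C$, and $\sk(G)$ for the skeleton of $G$. A \emph{v-configuration} $i\sim k\sim j$ is a path whose ends $i,j$ are non-adjacent. As in \citet{lons}, it is a \emph{collider} if it is oriented $i\to k\leftarrow j$, and a \emph{non-collider} otherwise. We call $k$ its \emph{middle}.

Let $X=(X_v)_{v\in V}$ have distribution $P$, and abbreviate $X_A\ci X_B\cd X_C$ to $A\ci B\cd C$. We say that $P$ is \emph{Markovian} to $G$ if every d-separation of $G$ is an independence of $P$, and \emph{faithful} to $G$ if the converse holds too. It is \emph{graphical} if it is faithful to some DAG, which need not be the causal one. DAGs with the same d-separations form a \emph{Markov equivalence class} (MEC).

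For a total order $\prec$ on $V$, put $\pre(k)=\{v:v\prec k\}$. The words earlier, later, $\min$ and $\max$ always refer to $\prec$. The DAG $G_\prec(P)$ has an edge $i\to k$ if and only if $i\prec k$ and $i\notci k\cd \pre(k)\setminus\{i\}$.

\subsection{Natural Structure Learning Algorithms}
\begin{defn}[Ordered stabilities; \citealp{sadeghi}]
Let $i,j,k$ range over distinct nodes and $C$ over subsets of $V\setminus\{i,j,k\}$.
\begin{enumerate}
\item $P$ satisfies \emph{ordered upward stability} (OUS) wrt $G$ if $i\ci j\cd C\Rightarrow i\ci j\cd C\cup\{k\}$ whenever $k\in\an(\{i,j\})$.
\item $P$ satisfies \emph{ordered downward stability} (ODS) wrt $G$ if $i\ci j\cd C\cup\{k\}\Rightarrow i\ci j\cd C$ whenever $k\notin\an(\{i,j\}\cup C)$.
\end{enumerate}
\end{defn}
A natural algorithm joins the pairs that no set renders independent, and orients these edges so that OUS and ODS hold \citep{ss}. Me-LoNS imposes weaker versions on v-configurations only. Its consistency requires adjacency faithfulness, meaning that nodes adjacent in the true graph are never conditionally independent. It also requires V-OUS, which is the implication of OUS for non-colliders $i\sim k\sim j$ \citep{lons}.

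\subsection{Structural Equation Models}
A \emph{structural equation model} (SEM) with true causal graph $G_0$ is a system
\[
X_v=f_v(X_{\pa(v)},\eps_v),\qquad v\in V,
\]
with independent noises $\eps_v\sim\mu_v$. All state and noise spaces are standard Borel, and the \emph{mechanisms} $f_v$ are measurable. We adopt two conventions.
\begin{enumerate}
\item Every SEM is \emph{positive}: there are probability measures $\lambda_v$ such that, for every $x$, the law of $f_v(x,\eps_v)$ is equivalent to $\lambda_v$, that is, has the same null sets. Then $P$ is \emph{positive}, meaning that it has a strictly positive density wrt $\bigotimes_v\lambda_v$.
\item No $X_v$ is almost surely a function of $\eps_v$ and a proper subset of its parents. This loses no generality, since a redundant argument can be fixed at a typical value.
\end{enumerate}

\begin{example}[An undetectable violation]\label{ex:tri}
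Let the noises have positive densities on $\mathbb R$, and let
\[
X_1=\eps_1,\qquad X_2=X_1+\eps_2,\qquad X_3=X_2-X_1+\eps_3 .
\]
The graph $G_0$ is complete, but $1\ci3$ for all noise distributions. For Gaussian noise, $P$ is faithful to $1\to2\leftarrow3$.
\end{example}

\section{Theory and Methods}\label{sec:tm}
\subsection{Theory}
Fix the mechanisms, and let $\mathcal M$ be the set of product laws $\bigotimes_v\mu'_v$ with each $\mu'_v$ equivalent to $\mu_v$. Each such law gives a positive SEM.

\begin{defn}[Generic noise]
An independence is \emph{structural} if it holds under every noise law in $\mathcal M$. The noise law, and the SEM, are \emph{generic} if every independence $A\ci B\cd C$ of $P$ is structural.
\end{defn}
Structural independence is the notion of \citet{garrabrant} and \citet{mayer}. Genericity is the stability condition of \citet{pearl}, with the mechanisms held fixed. It permits every cancellation that is built into the mechanisms, and it excludes no mechanism:

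\begin{prop}[Generic noise is typical]\label{prop:generic}
For any mechanisms, the generic noise laws form an open dense subset of $\mathcal M$ in total variation. If the noise spaces are finite, the remaining laws have Lebesgue measure zero.
\end{prop}

For $k\notin S$, let $\Pi_{k|S}=P(X_k\in\cdot\cd X_S)$ be the \emph{posterior} of $X_k$ given $X_S$. It is a function of $X_S$ whose values are probability measures, and that function is determined by $P$.

\begin{defn}[Stabilities wrt an order]\label{def:stab}
We define three properties of $P$ wrt a total order $\prec$, each required for all $k\in V$.
\begin{enumerate}
\item \emph{(Prefix upward stability).} If $\pre(k)\subseteq C\subseteq V\setminus\{i,j,k\}$, with $i,j,k$ distinct, then $i\ci j\cd C\Rightarrow i\ci j\cd C\cup\{k\}$.
\item \emph{(Prefix downward stability).} If $\{i,j\}\cup C\subseteq\pre(k)$, then $i\ci j\cd C\cup\{k\}\Rightarrow i\ci j\cd C$.
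\item \emph{(Posterior stability).} If $A,C\subseteq\pre(k)$ are disjoint, then $A\ci k\cd C\Rightarrow X_A\ci\Pi_{k|\pre(k)}\cd X_C$.
\end{enumerate}
\end{defn}

\begin{theorem}[Stabilities hold for all mechanisms]\label{thm:sound}
In a generic SEM, $P$ satisfies ODS wrt $G_0$. For every topological order $\prec$ of $G_0$, it has all three properties of Definition~\ref{def:stab}, and $G_0=G_\prec(P)$.
\end{theorem}

\begin{remark}
OUS and adjacency faithfulness can fail, by Example~\ref{ex:tri}. Positivity cannot be dropped. If $2\leftarrow1\to3$ and $X_4$ is an exact copy of $X_1$, then $2\ci3\cd4$ is structural, although $2\ci3$ need not hold.
\end{remark}

We next show that, for graphical $P$, the two prefix stabilities exhaust the information in the conditional independencies.

\begin{defn}[Admissible order]\label{def:adm}
A total order $\prec$ is \emph{admissible} for a DAG $G$ if the following hold in $G$.
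\begin{itemize}
\item[(A1)] For every non-collider $i\sim k\sim j$, we have $k\prec\max(i,j)$.
\item[(A2)] For every collider $i\to k\leftarrow j$, the node $k$ and all its descendants are later than $\min(i,j)$.
\item[(A3)] If $i\to l\leftarrow k\to j$ and $l\to j$, with $i,j$ non-adjacent, then $k\prec\max(i,j)$.
\end{itemize}
\end{defn}

\begin{theorem}[Exact limit of constraint-based learning]\label{thm:exact}
For every DAG $G$ and total order $\prec$, the following are equivalent.
\begin{enumerate}
\item Some generic SEM has topological order $\prec$ and a distribution faithful to $G$.
\item The d-separations of $G$ satisfy prefix upward and prefix downward stability wrt $\prec$.
\item The order $\prec$ is admissible for $G$.
\end{enumerate}
The SEM in Item 1 can be chosen with finite state and noise spaces.
\end{theorem}

Conditions (A1) and (A3) correspond to the removability criterion of \citet{marvel}, applied to each node among its predecessors. Condition (A2) is what remains of the collider rule. Under faithfulness the middle of a collider comes after both of its ends, whereas now it need only come after one of them.

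\begin{cor}[Surviving conclusions]\label{cor:survive}
Suppose that the distribution of a generic SEM is faithful to $G$.
\begin{enumerate}
\item We have $\sk(G)\subseteq\sk(G_0)$. A node $a$ is an ancestor of $b$ in all generic SEMs with these independencies if and only if $a\prec b$ in all orders admissible for $G$.
\item If $G$ has no triangle, an order is admissible if and only if no non-collider has its middle last and no collider has its middle first. Every edge of $G$ out of the middle of a collider, or out of a descendant of such a middle, is then an edge of $G_0$.
\end{enumerate}
\end{cor}

\begin{example}\label{ex:four}
Let the distribution of a generic SEM be faithful to $G$.
\begin{enumerate}
\item If $G$ consists of $1\to3\leftarrow2$ and $3\to4$, then $3$ is a direct cause of $4$, whatever the mechanisms are.
\item If $G$ consists of $1\to2\to4$ and $1\to3\to4$, then (A1) forces $4$ to be last, and $G_0$ is Markov equivalent to $G$.
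\item If $G$ consists of $1\to3\leftarrow4$ and $1\to2\leftarrow3$, then PC orients $3\to2$. Yet $1\prec2\prec3\prec4$ is admissible, so the true edge may be $2\to3$.
\end{enumerate}
\end{example}

Posterior stability is not a property of the conditional independencies among the nodes, so it can break the limit in Theorem~\ref{thm:exact}.

\begin{defn}[Collider-rigidity]
Let $P$ be faithful to $G$. It is \emph{collider-rigid} if, for every collider $i\to k\leftarrow j$ of $G$, every $C\subseteq V\setminus\{i,j\}$ with $i\ci j\cd C$, and every $S$ with $C\cup\{i,k\}\subseteq S\subseteq V\setminus\{j\}$, we have
\[
X_i\notci \Pi_{j|S}\cd X_C .
\]
\end{defn}
Being graphical and collider-rigid are conditions on $P$ alone. Neither refers to $G_0$.

\begin{theorem}[Identification for arbitrary mechanisms]\label{thm:rigid}\hfill
\begin{enumerate}
\item If the distribution of a generic SEM is faithful to $G$ and collider-rigid, then $G_0$ is Markov equivalent to $G$.
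\item Fix any DAG $G$ and measures $\lambda_v$ that are not point masses. Among the positive distributions Markovian to $G$, the faithful and collider-rigid ones contain a set that is open and dense in total variation. For finite state spaces, the remaining conditional probability tables have Lebesgue measure zero.
\end{enumerate}
\end{theorem}

Some condition of this type is unavoidable, and for many graphs we can give the exact one.

\begin{defn}[Reversible edge]
An edge $j\to k$ of a DAG is \emph{exposed} if $\pa(j)\subsetneq\pa(k)\setminus\{j\}$ and there is no other directed path from $j$ to $k$. Put $A=\pa(j)$ and $B=\pa(k)\setminus(A\cup\{j\})$. An exposed edge is \emph{reversible} wrt $P$ if
\[
X_B\ci\Pi_{j|A\cup B\cup\{k\}}\cd X_A .
\]
\end{defn}
We say that $G$ has \emph{stacked colliders} if it contains colliders $i\to k\leftarrow j$ and $i\to l\leftarrow j$ with $k$ and $l$ adjacent. Triangle-free DAGs have none.

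\begin{theorem}[Necessary and sufficient condition for identification]\label{thm:iff}
Let $P$ be positive and faithful to a DAG $G$ without stacked colliders. The following are equivalent.
\begin{enumerate}
\item The graph of every generic SEM with distribution $P$ is Markov equivalent to $G$.
\item No DAG Markov equivalent to $G$ has an edge that is reversible wrt $P$.
\end{enumerate}
The implication $1\Rightarrow2$ also holds when $G$ has stacked colliders.
\end{theorem}

\subsubsection{Realising and Interpreting Collider-Rigidity}
Let $P$ be faithful to $1\to2\leftarrow3$. Regard $X_2$ as a measurement of $X_3$, made under conditions $X_1$. If the collider is the product of a cancellation, as in Example~\ref{ex:tri}, then the posterior of $X_3$ has the same law under all conditions. So the measurement is equally informative for all values of $X_1$. By Theorem~\ref{thm:iff}, the collider is identified exactly when each parent changes the law of the posterior of the other.

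For example, take non-degenerate binary variables and let $X_2$ be $X_1X_3$, flipped with probability $\theta\in(0,\frac12)$. When $X_1=0$ the measurement says nothing about $X_3$, and when $X_1=1$ it says something. The same holds with the parents exchanged, so this collider is genuine.

For Gaussian $P$, in contrast, every exposed edge is reversible. The posterior is determined by its mean, whose partial covariance with $X_B$ given $X_A$ equals that of $X_j$, which is zero.

\subsection{Construction of the Algorithm}
The requirements of Definition~\ref{def:stab} at $k$, and the parents of $k$ in $G_\prec(P)$, depend on $\prec$ only through $\pre(k)$. Hence there is no need to enumerate orders.

\begin{algorithm}[h]
\caption{\textbf{Ge}neric \textbf{N}oise \textbf{S}tructure learning (GeNS)}
\textbf{Input}: A positive distribution $P$\\
\textbf{Output}: A set of DAGs, represented by the paths of a directed graph $L$
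\begin{algorithmic}[1]
\State Take the subsets of $V$ as the nodes of $L$.
\State For $k\notin S$, add the arc $S\to S\cup\{k\}$ if the three properties of Definition~\ref{def:stab} hold at $k$ with $\pre(k)=S$.
\State Label this arc with the parent set $\{i\in S: i\notci k\cd S\setminus\{i\}\}$.
\State \textbf{return} $L$. Each path from $\emptyset$ to $V$ represents an order $\prec$ and the DAG $G_\prec(P)$.
\end{algorithmic}
\end{algorithm}

With an oracle for the independencies involved, GeNS runs in time $4^n\mathrm{poly}(n)$. We write CI-GeNS for the constraint-based version, which omits posterior stability.

\begin{prop}[Guarantees]\label{prop:alg}
Let $P$ be the distribution of a generic SEM.
\begin{enumerate}
\item The outputs of GeNS and CI-GeNS contain $G_0$, whether or not $P$ is graphical.
\item Let $P$ be graphical. Any algorithm that uses only the independencies $A\ci B\cd C$, and retains $G_0$ for all generic SEMs, returns every DAG that CI-GeNS returns.
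\item If $P$ is graphical and collider-rigid, GeNS returns exactly the MEC of $G_0$.
\end{enumerate}
\end{prop}

\begin{remark}[Testing]\label{rem:test}
A \emph{replica} of $X_k$ given $X_S$ is a second, conditionally independent draw $X_k'$ from $\Pi_{k|S}$. For $A,C\subseteq S$, the statement $X_A\ci\Pi_{k|S}\cd X_C$ implies $X_A\ci(X_k,X_k')\cd X_C$. If GeNS checks only the latter, Item 1 remains true, and Item 3 remains true on the typical set constructed for Theorem~\ref{thm:rigid}.

For finite state spaces, every check then asks whether some rational functions of $P$ vanish. These functions are smooth on the open simplex. Thresholding their values on $N$ independent samples at $N^{-1/4}$ therefore recovers the oracle output with probability tending to one. For continuous variables, testing is subject to the usual difficulties \citep{shah}.
\end{remark}

\section{Theoretical Comparisons}\label{sec:comp}
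\subsection{Comparison to the PC and SP Algorithms}
For finite state spaces, PC and SP return the true MEC for almost all conditional probability tables. By Theorem~\ref{thm:rigid}, so does GeNS. GeNS has a second guarantee: for \emph{every} choice of mechanisms, it retains $G_0$ for an open dense set of noise laws.

PC and SP lack the second guarantee. Take any $G$ with an admissible order that puts the middle of a collider between its ends. Theorem~\ref{thm:exact} supplies mechanisms for which they return the wrong class for all generic noise laws. By Proposition~\ref{prop:alg}, no algorithm using only conditional independencies among the nodes has both guarantees.

\subsection{Comparison to Me-LoNS}
The same mechanisms defeat Me-LoNS. Its conditions can also fail through V-OUS, and they are incomparable with genericity.

\begin{example}[Me-LoNS and GeNS are incomparable]
(Generic, but not V-OUS). Let $X_1=\eps_1$, $X_2=X_1+\eps_2$, $X_3=X_1+\eps_3$ and $X_4=X_2-X_3+\eps_4$. The independence $1\ci4$ is structural. The statement $1\ci4\cd2$ is not, as it fails for Gaussian noise. So V-OUS fails at $1\to2\to4$ for every generic noise law.

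(Me-LoNS consistent, but not generic). \citet{lons} show that Me-LoNS is consistent for $X_1=\eps_1$, $X_2=\eps_2$, $X_3=-6X_1+2X_2+\eps_3$ and $X_4=3X_1+4X_2+\eps_4$, with standard Gaussian noise. Here $1\ci2\cd\{3,4\}$, and this independence disappears under any change in the variance of $\eps_3$.
\end{example}

\section{Conclusion and Future Work}
With arbitrary mechanisms and generic noise, we have shown the following.
\begin{enumerate}
\item ODS and prefix upward stability always hold.
\item For graphical distributions, conditional independence determines the causal order exactly up to admissibility.
\item Posteriors typically restore identification of the MEC, and whether they do can be read from the distribution.
\end{enumerate}
For non-graphical distributions we have proved that GeNS is sound, but not that it is maximally informative. The exact condition for identification in the presence of stacked colliders also remains open. Finally, we have assumed throughout that there are no latent confounders, and it would be useful to have an analogue of Theorem~\ref{thm:exact} for ancestral graphs.

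\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}
Walks may repeat nodes. An interior occurrence of $k$ on a walk is \emph{head-to-head} ($\to k\leftarrow$), a \emph{fork} ($\leftarrow k\to$), or otherwise a \emph{chain}. A walk is \emph{open} given $C$ if its head-to-head occurrences are exactly its occurrences of nodes of $C$. We rely on the following known facts.

\begin{prop}\label{prop:known}\hfill
\begin{enumerate}
\item \citep{vp}. Two DAGs are Markov equivalent if and only if they have the same skeleton and colliders.
\item \citep{chickering}. If an edge $j\to k$ is covered, meaning $\pa(k)=\pa(j)\cup\{j\}$, then reversing it gives a Markov equivalent DAG.
\item \citep{meek}. Every DAG has a faithful, strictly positive distribution on binary variables.
\item \citep{shachter}. Disjoint sets $A,B$ are d-separated by $C$ if and only if no walk between them is open given $C$.
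\end{enumerate}
\end{prop}
We also use three standard facts. Positive distributions have the intersection property. The ordered local Markov property implies the global one. Any kernel between standard Borel spaces can be sampled by a measurable function of its argument and a uniform variable.

\subsection{Generic Noise}
A \emph{statement} will mean either an independence $A\ci B\cd C$, or an independence $X_A\ci(X_k,X_k')\cd X_C$ with a replica, as in Remark~\ref{rem:test}. The next lemma adapts arguments of \citet{lauritzen} and \citet{boeken} to cover replicas.

\begin{lemma}\label{lem:perturb}
The positive densities satisfying a given statement form a closed set in total variation. Let $p_0=\prod_vq_v$ and $p_1=\prod_vq_v^*$ be positive densities factorised into kernels along the same DAG, and put $p_s=\prod_v((1-s)q_v+sq^*_v)$. A statement that fails for $p_1$ holds for at most countably many $s\in(0,1)$.
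\end{lemma}
\begin{proof}
The triangle inequality gives
\[
\|p_{AC}\,p_{B|C}-p'_{AC}\,p'_{B|C}\|_1\le3\|p-p'\|_1 .
\]
The same bound holds for the density $\tilde p=p(x_S,x_k)\,p(x_k'\cd x_S)$ of the vector with a replica. Since $A\ci B\cd C$ means $p_{ABC}=p_{AC}\,p_{B|C}$, closedness follows.

Fix $s_0\in(0,1)$. For complex $s$ near $s_0$ we have $|p_s/p_{s_0}-1|\le\frac12$ uniformly in $x$, and hence the same holds for all marginals. Thus $\tilde p_s$ is holomorphic in $s$ and dominated by a multiple of $\tilde p_{s_0}$. At almost every $x$, all marginals of $p_s$ and $\tilde p_s$ are therefore analytic in $s\in(0,1)$.

A statement asserts that a polynomial in these marginals vanishes almost everywhere. If it holds for uncountably many $s$, it holds along a sequence accumulating in $(0,1)$. By analyticity it then holds on all of $(0,1)$, and by closedness at $s=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
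Consider an independence that is not structural. The noise laws for which it fails form an open set by Lemma~\ref{lem:perturb}, as $P$ depends continuously on the noise law. Mixing each $\mu'_v$ with another law mixes the corresponding kernels, so the same lemma shows that this set is dense. For finite noise spaces, the independence is a system of polynomial equations that does not hold identically, so its solutions form a null set. There are only finitely many independencies to consider.
\end{proof}

The next lemma is a form of the fundamental theorem of structural independence \citep{garrabrant,mayer}. We include a short proof of the version needed. Write $T^c=V\setminus T$.

\begin{lemma}[Splitting]\label{lem:split}
Let $A\ci B\cd C$ be structural, and let $\nu_c$ be the conditional law of $\eps$ given $X_C=c$. For almost every $c$ there is $T\subseteq V$ such that $(X_A,\eps_T)$ and $(X_B,\eps_{T^c})$ are independent under $\nu_c$. In particular, $\nu_c$-almost surely, $X_A$ is a function of $\eps_T$ and $X_B$ is a function of $\eps_{T^c}$.
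\end{lemma}
\begin{proof}
A \emph{weight} is a product $w=\prod_tw_t(\eps_t)$ of positive measurable factors, each bounded and bounded away from zero. Let $\nu_c^w$ be the probability measure proportional to $w\nu_c$, with expectation $E_w$. Tilting the noise law by $w$ gives a member of $\mathcal M$ whose conditional laws are the $\nu_c^w$. Hence $X_A$ and $X_B$ are independent under $\nu_c^w$ for almost every $c$.

One null set serves for all weights whose factors are rational-valued simple functions over fixed countable generating algebras. By bounded approximation, it serves for all weights. Fix $c$ outside this null set.

Call two functions $Y,Y'$ of $\eps$ \emph{robustly independent} if they are independent under every $\nu^w_c$. Call $t$ \emph{irrelevant} to $Y$ if changing only the factor $w_t$ of a weight never changes the law of $Y$. We prove two claims about a robustly independent pair $Y,Y'$.

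\emph{(a) Every $t$ is irrelevant to $Y$ or to $Y'$.} Let $w,\bar w$ differ only in the factor at $t$, and let $a=a(Y)$ and $b=b(Y')$ be bounded. Then $w+\bar w$ is a weight, and $\nu_c^{w+\bar w}$ is a proper mixture of $\nu_c^w$ and $\nu_c^{\bar w}$. The covariance of $a$ and $b$ vanishes under all three measures, so
\[
(E_wa-E_{\bar w}a)(E_wb-E_{\bar w}b)=0 .
\]
After clearing denominators, each factor is a polynomial along every line segment in the convex set of tuples $(w_1,\dots,w_n,\bar w_t)$. If the first factor were non-zero at one tuple and the second at another, their product would be non-zero somewhere on the segment between them. So either the first vanishes identically for all $a$, or the second does for all $b$.

\emph{(b) If every $t\in T$ is irrelevant to $Y'$, then $(Y,\eps_T)$ and $Y'$ are robustly independent.} For a weight $g$ involving only $\eps_T$,
\[
E_w[gab]=E_w[g]\,E_{wg}[a]\,E_{wg}[b]=E_w[ga]\,E_w[b].
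\]
The claim follows by the monotone class theorem.

Let $T$ be the set of indices irrelevant to $X_B$. By (b), $(X_A,\eps_T)$ and $X_B$ are robustly independent. By (a), every $t\notin T$ is irrelevant to $(X_A,\eps_T)$. A second use of (b) gives the asserted independence. Finally, $X_A$ is a function of $\eps$ that is independent of $\eps_{T^c}$ given $\eps_T$, so it is almost surely a function of $\eps_T$. The same applies to $X_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Every independence of $P$ is structural, so Lemma~\ref{lem:split} applies to it.

\textbf{Prefix upward stability.} Let $i\ci j\cd C$ with $\pa(k)\subseteq C$. Under $\nu_c$, the variable $X_k$ is a function of $\eps_k$. So either $(X_i,X_k)$ is independent of $X_j$, or $X_i$ is independent of $(X_j,X_k)$. In both cases $X_i\ci X_j\cd X_k$ under $\nu_c$. As this holds for almost every $c$, we get $i\ci j\cd C\cup\{k\}$.

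\textbf{Posterior stability.} Let $A\ci k\cd C$ with $A,C\subseteq\pre(k)$. Under $\nu_c$, the noise $\eps_k$ has law $\mu_k$ and is independent of the other noises. The posterior $\Pi_{k|\pre(k)}$ is the law of $X_k$ obtained by integrating out $\eps_k$ with the other noises fixed. Since $X_k$ is almost surely a function of $\eps_{T^c}$, Fubini's theorem shows that the posterior is too. Hence it is independent of $X_A$ under $\nu_c$.

\textbf{ODS.} Let $i\ci j\cd C\cup\{k\}$ with $k\notin\an(\{i,j\}\cup C)$. The variables $X_i,X_j,X_C,X_{\pa(k)}$ are functions of $W=\eps_{V\setminus\{k\}}$. Write $X_k=F(W,\eps_k)$, and let $q(x\cd w)>0$ be the density of $F(w,\eps_k)$ wrt $\lambda_k$. Let $\rho_c$ be the law of $W$ given $X_C=c$, and let $\kappa(\cdot\cd x,w)$ be the law of $\eps_k$ given $X_k=x$ and $W=w$. The law of the noise given $X_C=c$ and $X_k=x$ is
\[
\nu_{c,x}(dw,du)\ \propto\ q(x\cd w)\,\rho_c(dw)\,\kappa(du\cd x,w).
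\]
For almost every $c$, Lemma~\ref{lem:split} splits $\nu_{c,x}$ for $\lambda_k$-almost every $x$. Fix such a $c$. There are finitely many subsets of $V$, so one set $T$ serves for all $x$ in a set $D$ with $\lambda_k(D)>0$. Exchanging $i$ with $j$ and $T$ with $T^c$ if necessary, assume $k\in T$. Write $W=(W_1,W_2)$ with $W_2=\eps_{T^c}$.

For $x\in D$, the $W$-marginal of $\nu_{c,x}$ is a product measure, and it is equivalent to $\rho_c$ because $q>0$. Hence $\rho_c$ is equivalent to the product $\rho^1\otimes\rho^2$ of its marginals. Also, for $x\in D$, the kernel $\kappa(\cdot\cd x,w_1,w_2)$ is almost surely a function of $w_1$.

Put $w=(w_1,w_2)$ and $w'=(w_1,w_2')$. By Fubini's theorem, for $\rho^1\otimes\rho^2\otimes\rho^2$-almost every $(w_1,w_2,w_2')$,
\[
\kappa(\cdot\cd x,w)=\kappa(\cdot\cd x,w')\qquad\text{for almost every }x\in D .
\]
This common measure is carried by $\{u:F(w,u)=F(w',u)=x\}$. Integrating over $x\in D$ against $q(x\cd w)$, and then against $q(x\cd w')$, shows the following for $\mu_k$-almost every $u$: if either of $F(w,u)$ and $F(w',u)$ lies in $D$, then they are equal. Their laws therefore agree on $D$, that is, $q(x\cd w)=q(x\cd w')$ for almost every $x\in D$.

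By Fubini's theorem again, there is $x\in D$ for which $q(x\cd w)$ is $\rho_c$-almost surely a function of $w_1$. So $\rho_c$ is obtained from the $W$-marginal of $\nu_{c,x}$ by tilting with a function of $W_1$. Such a tilt preserves the independence of $(X_i,W_1)$ and $(X_j,W_2)$. Hence $i\ci j\cd C$. Prefix downward stability is a special case.

\textbf{The graph.} If $i\in\pre(k)\setminus\pa(k)$, the Markov property gives $i\ci k\cd\pre(k)\setminus\{i\}$. Suppose this also holds for some $i\in\pa(k)$. By intersection, $i\ci k\cd C$ with $C=\pa(k)\setminus\{i\}$. Under $\nu_c$ we have $X_i\ci\eps_k$. On whichever side of the split $k$ lies, it follows that $X_i\ci(X_k,\eps_k)$ under $\nu_c$. Thus $X_k\ci X_i\cd(X_C,\eps_k)$. As $X_k$ is a function of $(X_i,X_C,\eps_k)$, it is almost surely a function of $(X_C,\eps_k)$, contrary to our convention. Hence $G_0=G_\prec(P)$.
\end{proof}

\subsection{Admissible Orders}
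The \emph{arms} of a head-to-head occurrence $t$ are the two maximal directed subwalks that end there:
\[
x_p\to\dots\to x_1\to t\leftarrow y_1\leftarrow\dots\leftarrow y_q .
\]
By maximality, the next edge of the walk beyond $x_p$, if there is one, points out of $x_p$. The same holds for $y_q$. Local minima and maxima of a walk are interior occurrences, compared with their two neighbours under $\prec$.

\begin{lemma}[Shortcut]\label{lem:short}
Assume (A2), and suppose that all $x_a$ and $y_b$ are later than $t$. Then the displayed subwalk can be replaced by a strictly shorter walk from $x_p$ to $y_q$, using only nodes $x_a$ and $y_b$. No occurrence on the inserted piece, its ends included, is head-to-head in the new walk.
\end{lemma}
\begin{proof}
Let $H$ be the subgraph induced by the nodes of the subwalk. All its nodes other than $t$ are ancestors of $t$, so $t$ has no child in $H$. Take a shortest path from $x_p$ to $y_q$ in $H$, which is trivial if $x_p=y_q$.

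A head-to-head occurrence $x\to z\leftarrow y$ on this path would be a collider, since a shortest path has no chord. Then $t$ would be $z$ or a descendant of $z$, with $x,y\succ t$, contrary to (A2). So there is none, and in particular the path avoids $t$. The original subwalk has a head-to-head occurrence, so it is not a shortest path. The ends $x_p,y_q$ are not head-to-head because the edges beyond them point outwards.
\end{proof}

The next argument is in the spirit of the analysis of minimal connecting paths by \citet{ali}.

\begin{lemma}\label{lem:walk}
Let $\prec$ be admissible, and take a shortest open walk between distinct $i,j\notin C$. Then no local minimum is head-to-head, and every local maximum is head-to-head.
\end{lemma}
\begin{proof}
Suppose a chain $u\to k\to w$ is a local maximum. By (A1), $u$ and $w$ are adjacent, so $u\to w$. Deleting $k$ leaves a shorter open walk, which is impossible.

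Suppose a head-to-head occurrence is a local minimum. Since no chain is a local maximum, its arms increase away from it. Lemma~\ref{lem:short} again gives a shorter open walk.

Finally, suppose a fork $u\leftarrow k\to w$ is a local maximum. If $u=w$, delete $k$ and merge the two occurrences of $u$. The remaining edges at $u$ point into $u$ if $u\in C$, and out of $u$ otherwise, so the walk stays open.

If $u\ne w$, they are adjacent by (A1), say $u\to w$. Deleting $k$ leaves an open walk unless $u$ is head-to-head. So the walk contains $x\to u\leftarrow k\to w$, and $x\neq w$ by acyclicity. If $x$ is adjacent to $w$, then the edge $x\to w$ gives a shorter open walk. Otherwise (A3) and $k\succ w$ give $x\succ k\succ u$. Then $u$ is a head-to-head local minimum, which we have excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
$\mathbf{1\Rightarrow2}$ is part of Theorem~\ref{thm:sound}.

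$\mathbf{2\Rightarrow3}$. Let $i,j$ be non-adjacent, and take a set that d-separates them. Deleting its nodes later than $\max(i,j)$, latest first, gives a separator contained in $\pre(\max(i,j))$. Adding instead the nodes earlier than $\min(i,j)$, earliest first, gives a separator containing $\pre(\min(i,j))$.

In (A1), every separator of $i,j$ contains $k$. In (A3), every separator contains $l$, and therefore also $k$. In (A2), no separator contains $k$ or a descendant of $k$. The three conditions follow.

$\mathbf{3\Rightarrow1}$. We construct mechanisms whose structural independencies are exactly the d-separations of $G$. Proposition~\ref{prop:generic} then supplies a generic noise law. In this part, parents and children refer to $G$.

\emph{Step 1: the model.} Let $N(v)$ be the set of earlier neighbours of $v$, and define finite abelian groups recursively by $\Gamma_v=\mathbb Z_2\times\prod_{w\in N(v)}\Gamma_w$. The noise $\eps_v=(m_v,\eta_v)$ has full support. Here $\eta_v\in\Gamma_v$, and the \emph{mode} $m_v$ is either $0$ or an earlier child of $v$. Set
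\[
X_v=(m_v,Y_v),\qquad Y_v=\eta_v+I_v,\qquad
R_v=\begin{cases}\eta_v&\text{if }m_v=0,\\ Y_v&\text{otherwise.}\end{cases}
\]
The input $I_v\in\Gamma_v$ has $\mathbb Z_2$-coordinate zero, and its coordinate at $w\in N(v)$ is
\[
\begin{cases}
Y_w&\text{if $w$ is a parent of $v$ and $m_v=0$,}\\
R_w&\text{if $w$ is a child of $v$ and $m_v=w$,}\\
0&\text{otherwise.}
\end{cases}
\]
In words, a node sends $Y$ to its later children and $R$ to its later parents. It reads either all its earlier parents or one earlier child.

By induction, $\eta_w=Y_w-I_w$ and $R_w$ are functions of $X_w$ and earlier variables. So $X_v$ is a function of $X_{\pre(v)}$ and $\eps_v$, and it is bijective in $\eps_v$. After deleting redundant arguments, we have a positive SEM with topological order $\prec$.

\emph{Step 2: dependence after conditioning.} Fix $C$ and a value $c=(m_v^c,y_v^c)_{v\in C}$. Run the recursion again with the following changes for $v\in C$: use the mode $m_v^c$, and replace $Y_v$ by the constant $y_v^c$. Denote the resulting functions of the noise by $\tilde I_v,\tilde Y_v,\tilde R_v$. By induction along $\prec$,
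\[
\{X_C=c\}=\bigcap_{v\in C}E_v,\qquad E_v=\{m_v=m_v^c,\ \eta_v+\tilde I_v=y_v^c\},
\]
and on this event $X_v=(m_v,\tilde Y_v)$ for $v\notin C$.

A \emph{feed} from $t$ to $v$ is a path $t=w_0\prec\dots\prec w_l=v$ in $G$, with no head-to-head node and no interior node in $C$. If $l\ge1$, we also require:
\begin{itemize}
\item[(F1)] if $t\in C$, then $m_t^c=0$ and the first edge points into $t$;
\item[(F2)] if $v\in C$, then either $m_v^c=0$ and the last edge points into $v$, or $m_v^c=w_{l-1}$.
\end{itemize}
Let $H_v$ be the set of nodes with a feed to $v$. For $v\in C$, the event $E_v$ depends only on $\eps_{H_v}$. For $v\notin C$, so does $(m_v,\tilde Y_v)$. This follows by induction from two observations. A node $w\in C$ sends only constants, except that in mode $0$ it sends $\eta_w$ to its parents. For $w\notin C$, the message $\tilde R_w$ involves only $\eps_w$ and the messages of earlier children of $w$, so nothing passes through $w$ from one parent to another.

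\emph{Step 3: every d-separation is structural.} Let $C$ d-separate $A$ and $B$, and fix $c$. Link $v,v'\in A\cup B\cup C$ when $H_v\cap H_{v'}\neq\emptyset$. Suppose that no sequence of links joins $A$ to $B$. Let $T$ be the union of the sets $H_v$ over the components that meet $A$. Then $\{X_C=c\}$ is the intersection of an event about $\eps_T$ and an event about $\eps_{T^c}$. On it, $X_A$ is a function of $\eps_T$ and $X_B$ is a function of $\eps_{T^c}$. So they are independent given $X_C=c$ under every product law.

It remains to exclude a sequence of links. Take a shortest one, $v_0,\dots,v_r$, with $v_0\in A$, $v_r\in B$ and the other nodes in $C$. Choose $t_s\in H_{v_{s-1}}\cap H_{v_s}$. By minimality, $t_s$ lies in no other $H_{v_{s'}}$; in particular, the $t_s$ are distinct. Concatenating the feeds from $t_s$ to $v_{s-1}$ and to $v_s$ gives a walk from $v_0$ to $v_r$. On this walk, nodes of $C$ occur only as some $t_s$ or $v_s$. By (F1) and (F2), each such occurrence is head-to-head, unless it is a node $v_s$ with a mode $y\ne0$.

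In that case $v_s\notin\{t_s,t_{s+1}\}$ by (F1), and both feeds to $v_s$ end with $y\leftarrow v_s$. We have $y\notin C$, since otherwise $t_s=y=t_{s+1}$. We also have $y\ne t_s$. Otherwise the feed from $t_{s+1}$ would reach $y$ along an edge pointing out of $y$, and could be continued along the feed from $y$ to $v_{s-1}$, giving $t_{s+1}\in H_{v_{s-1}}$. Likewise $y\ne t_{s+1}$. So $y$ is interior to both feeds, and replacing $y\leftarrow v_s\to y$ by $y$ produces a fork at $y$. Make all these replacements.

Now every occurrence of a node of $C$ is head-to-head, and no chain is a local maximum. Call a head-to-head occurrence outside $C$ \emph{illegal}. Each illegal occurrence is some $t_s$ with two non-trivial feeds, so it is a local minimum. Its arms therefore increase away from it, and the walk has the property
\begin{equation}\label{eq:arms}
\text{the arms of each illegal occurrence $t$ consist, apart from $t$, of nodes later than $t$.}
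\end{equation}
Apply Lemma~\ref{lem:short} to an illegal occurrence whose node $t$ is latest. This removes that occurrence and creates no head-to-head occurrence. It inserts no node of $C$, because the other occurrences on the arms were not head-to-head.

An arm of another illegal occurrence $t'$ may now extend into the inserted piece. It cannot extend past that piece, because the edge beyond the far end points outwards. The inserted nodes are later than $t\succeq t'$, so \eqref{eq:arms} is preserved. Repeating this step yields an open walk from $A$ to $B$, a contradiction.

\emph{Step 4: no other independence is structural.} It suffices to treat nodes $i,j$ that are not d-separated by $C$. Suppose that $i\ci j\cd C$ is structural. Choose $c$ with all modes zero, and let $\Phi$ be the set of noise vectors with $X_C=c$. By Lemma~\ref{lem:split}, $\Phi$ is a product set over two \emph{sides} $T$ and $T^c$. On $\Phi$, the variable $X_i$ is a function of $\eps_T$ and $X_j$ is a function of $\eps_{T^c}$.

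By bijectivity, each value of $\eps_{V\setminus C}$ extends to exactly one point of $\Phi$. Suppose that $e,e'\in\Phi$ differ outside $C$ only at $t$. Then
\begin{equation}\label{eq:side}
\text{$e$ and $e'$ agree on the side not containing $t$.}
\end{equation}
Indeed, the vector equal to $e'$ on the side of $t$, and to $e$ on the other side, lies in $\Phi$. It agrees with $e'$ outside $C$, so it equals $e'$.

Take a shortest open walk from $i$ to $j$, and cut it at its local extrema into monotone runs. Consider a run $t=w_0\prec\dots\prec w_l$. By Lemma~\ref{lem:walk}, $t\notin C$, and $w_l$ is in $C$ or is an end of the walk. Choose $e\in\Phi$ with modes such that each $w_a$, $a\ge1$, reads $w_{a-1}$. For $w_a\in C$ this holds automatically, as $w_a$ is head-to-head and has mode $0$. Obtain $e'\in\Phi$ by changing $\eta_t$ and readjusting $\eps_C$.

We claim that each message along the run differs between $e$ and $e'$. At $t$, both $\eta_t$ and $Y_t$ differ. Suppose that the message received by $w_a$ differs, where $a<l$, so that $I_{w_a}$ differs.
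\begin{itemize}
\item If $w_a\in C$, then $\eta_{w_a}$ differs, and this is what $w_a$ sends to its parent $w_{a+1}$.
\item If $w_a\notin C$, then $Y_{w_a}$ differs, and this is the message if $w_{a+1}$ is a child. If $w_{a+1}$ is a parent, then $w_{a-1}$ is a child. So $m_{w_a}\ne0$, and the message is $R_{w_a}=Y_{w_a}$.
\end{itemize}
This proves the claim, so $I_{w_l}$ differs.

If $w_l\in C$, then $\eta_{w_l}$ differs, and $w_l$ is on the side of $t$ by \eqref{eq:side}. Consecutive runs share either their earliest node, or their latest node, which is then in $C$. Hence the earliest nodes of all runs are on the same side. But $X_i$ differs for the first run, so by \eqref{eq:side} that side is $T$. Similarly $X_j$ differs for the last run, so that side is $T^c$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:survive}]
Nodes non-adjacent in $G_0$ are independent given some set, so they are non-adjacent in $G$. A node $a$ is an ancestor of $b$ in a DAG if and only if it precedes $b$ in every topological order. Item 1 now follows from Theorem~\ref{thm:exact}.

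Without triangles (A3) is vacuous, and the two local conditions are clearly necessary. Assume that they hold, and let $i\to k\leftarrow j$ be a collider with $i\prec k$. On any directed path $i\to k\to d_1\to d_2\to\cdots$, consecutive triples are non-colliders, so the path is increasing. This proves (A2). Applied to a topological order of $G_0$, it shows that the edges $k\to d_1$, $d_1\to d_2,\dots$ have the same direction in $G_0$.
\end{proof}

\subsection{Identification of the Markov Equivalence Class}
Let $P$ be faithful to $G$, and let $\prec$ be admissible. Call $j$ \emph{late} if $G$ has a collider $i\to k\leftarrow j$ with $i\prec k\prec j$. If no node is late, then (A1) and (A2) show that orienting $\sk(G)$ along $\prec$ gives a DAG with the same colliders as $G$. The distribution $P$ is faithful to that DAG, which therefore equals $G_\prec(P)$. Thus
\begin{equation}\label{eq:late}
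\text{if no node is late, then $G_\prec(P)$ is Markov equivalent to $G$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\textbf{Item 1.} Let $\prec$ be any order with the three properties of Definition~\ref{def:stab}. It is admissible by Theorem~\ref{thm:exact}. Suppose that $j$ is late, with collider $i\to k\leftarrow j$. Prefix downward stability gives $C\subseteq\pre(j)$ with $i\ci j\cd C$. Posterior stability then gives $X_i\ci\Pi_{j|\pre(j)}\cd X_C$, contrary to collider-rigidity. By \eqref{eq:late}, $G_\prec(P)$ is Markov equivalent to $G$. By Theorem~\ref{thm:sound}, this applies to $G_0$.

\textbf{Item 2.} Consider the following finite list of statements: the independencies that are not d-separations of $G$, and the replica statements $X_i\ci(X_j,X_j')\cd X_C$ for the tuples $(i,k,j,C,S)$ in the definition of collider-rigidity. Given $X_S$, the pair $(X_j,X_j')$ has law $\Pi_{j|S}\otimes\Pi_{j|S}$. Hence a Markovian distribution for which all listed statements fail is faithful and collider-rigid.

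By Lemma~\ref{lem:perturb}, it suffices to show that each listed statement fails for some positive Markovian distribution. This also gives the null set for finite spaces, where each statement is a system of rational equations in the tables.

We may work with binary variables. Indeed, split each state space into two sets of positive $\lambda_v$-measure, let a bit select one of them, and draw $X_v$ from $\lambda_v$ conditioned on the selected set. A statement that fails for the bits then fails for $X$. Ordinary independencies are covered by Proposition~\ref{prop:known}(3).

For a replica statement, let all bits other than $X_k$ be independent and uniform. If $X_i=0$, let $X_k$ equal $X_j$ with probability $\frac34$. If $X_i=1$, let $X_k$ be uniform. Since $k\notin C$ and $i,k\in S$, the probability that $X_j=X_j'$ given $(X_i,X_C)$ is $\frac58$ when $X_i=0$ and $\frac12$ when $X_i=1$. So the statement fails.
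\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
$\mathbf{1\Rightarrow2}$. Let $j\to k$ be a reversible edge of a DAG $G'$ Markov equivalent to $G$. We build a generic SEM for $P$ in which $k$ precedes $j$. On three nodes, the construction is akin to the Darmois triangles of \citet{vollmer}.

Since the edge is exposed, $G'$ has a topological order with $j$ immediately before $k$. Write $\Pi=\Pi_{j|A\cup B\cup\{k\}}=\varphi(X_A,X_B,X_k)$. Let $\eps_k=(U_1,U_2)$ and $\eps_j$ be uniform. Choose measurable maps $h,g,r$ as follows:
\begin{itemize}
\item $h(x_A,U_1)$ has the law of $\Pi$ given $X_A=x_A$;
\item $g(x_A,x_B,\pi,U_2)$ has the law of $X_k$ given $(X_A,X_B,\Pi)=(x_A,x_B,\pi)$;
\item $r(\pi,\eps_j)$ has law $\pi$.
\end{itemize}
Generate every node other than $j,k$ from its kernel in $G'$, and put
\[
X_k=g\bigl(X_A,X_B,h(X_A,U_1),U_2\bigr),\qquad X_j=r\bigl(\varphi(X_A,X_B,X_k),\eps_j\bigr).
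\]
By reversibility, $(X_A,X_B,h(X_A,U_1),X_k)$ has the law of $(X_A,X_B,\Pi,X_k)$ under $P$. Hence this SEM has distribution $P$, and $\varphi(X_A,X_B,X_k)=h(X_A,U_1)$ almost surely. It is positive after modifying the mechanisms on null sets of parent values.

The almost sure identity persists under every equivalent noise law. Under any such law, $X_j$ is a function of $(X_A,\eps_j,\eps_k)$, and $X_k$ is a function of $(X_A,X_B,\eps_k)$. Moreover, $(\eps_j,\eps_k)$ is independent of all variables that precede $j$ in the chosen order of $G'$. So the ordered local Markov property of $G'$ holds under every such law. Since $P$ is faithful to $G'$, the SEM is generic.

Any $b\in B$ is non-adjacent to $j$, because the edge is exposed. So $b\to k\leftarrow j$ is a collider of $G'$. The new SEM has a topological order with $k$ before $j$, so its graph is not Markov equivalent to $G'$.

$\mathbf{2\Rightarrow1}$. Suppose that a generic SEM for $P$ has a graph not Markov equivalent to $G$, and let $\prec$ be one of its topological orders. By Theorems~\ref{thm:sound} and~\ref{thm:exact}, $\prec$ is admissible for every DAG in the MEC of $G$. By \eqref{eq:late}, some node is late. Let $j$ be the last late node, and put $U=\pre(j)\cup\{j\}$.

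Keep the orientation of $G$ inside $U$, and orient all other edges along $\prec$. The result is a DAG in which $U$ contains all its ancestors. Consider a v-configuration whose last node lies outside $U$. If it is a non-collider of $G$, that node is an end, by (A1). If it is a collider of $G$, that node is the middle, by (A2) and the choice of $j$. In both cases its type is unchanged. So the new DAG is Markov equivalent to $G$.

Among the DAGs Markov equivalent to $G$ in which $U$ contains all its ancestors, choose $G'$ so that $j$ has the fewest children in $U$. There is at least one such child, since $j$ is late. By (A1), these children are pairwise adjacent, and every parent of $j$ is a parent of each of them. Let $k$ be the first of these children in a topological order of $G'$.

The edge $j\to k$ is not covered, by Proposition~\ref{prop:known}(2) and the choice of $G'$. So $k$ has a parent $i\in U\setminus\{j\}$ that is not a parent of $j$. By the choice of $k$, the node $i$ is not a child of $j$ either.

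Suppose that $j$ has another child $l\in U$. Then $i\to k\leftarrow j\to l$ and $k\to l$. As $j$ is later than both $i$ and $l$, (A3) forces $i$ and $l$ to be adjacent, and so $i\to l$. This gives stacked colliders in $G'$, hence in $G$, which is excluded.

Thus $k$ is the only child of $j$ in $U$, and $j\to k$ is exposed. The Markov blanket of $j$ within $U$ is $A\cup B\cup\{k\}$, so $\Pi_{j|\pre(j)}=\Pi_{j|A\cup B\cup\{k\}}$. The Markov property gives $B\ci j\cd A$. Posterior stability now shows that $j\to k$ is reversible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Item 1 follows from Theorem~\ref{thm:sound}.

For Item 2, let CI-GeNS accept $\prec$. By Theorem~\ref{thm:exact}, some generic SEM with topological order $\prec$ has the same independencies as $P$. Its graph is $G_\prec(P)$, by Theorem~\ref{thm:sound}. The other algorithm cannot distinguish this SEM from the given one, so it must return $G_\prec(P)$.

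For Item 3, let $P$ be faithful to $G$. The proof of Theorem~\ref{thm:rigid}(1) shows that every returned DAG, including $G_0$, is Markov equivalent to $G$. Conversely, let $G'$ be Markov equivalent to $G$, and sample the kernels of $P$ along $G'$. All independencies of $P$ are d-separations of $G'$, so this SEM is generic. By faithfulness it has no redundant argument. By Item 1, GeNS returns $G'$.
\end{proof}

\end{document}
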